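\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\us}{u^{\ast}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\codim}{codim}

\title{Sharp Complexity Results for Fixed-Stepsize Gradient Descent\\ with Locally $\alpha$-H\"older Continuous Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent with a fixed stepsize for a strongly convex function whose gradient is locally $\alpha$-H\"older continuous, $0<\alpha<1$. We prove that $O(\log(\varepsilon^{-1})\varepsilon^{-2(1-\alpha)/(1+\gamma)})$ iterations bring any initial point within distance $\varepsilon$ of the minimizer. Here $\gamma\in[\alpha,1]$ is the H\"older exponent of the gradient of a convex remainder, obtained by removing composite terms such as univariate convex functions of smooth functions. The best previous bound corresponds to $\gamma=\alpha$, whereas $\ell_p$ penalties and discretized non-Lipschitz reaction terms allow $\gamma=1$. We also prove a matching lower bound, including the logarithm, for every pair $(\alpha,\gamma)$.
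\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be continuously differentiable, and suppose that $f-\frac{\mu}{2}\norm{\cdot}^2$ is convex for some $\mu>0$, where $\norm{\cdot}$ is the Euclidean norm. We ask how many steps of the gradient descent method
\begin{equation}\label{eq:gd}
u_{k+1}=u_k-\tau\nabla f(u_k),
\end{equation}
with a fixed stepsize $\tau>0$, are needed to come within distance $\varepsilon$ of the solution $\us$ of
\[
\min_{u\in\R^n}f(u).
\]
The gradient is assumed to be \emph{locally $\alpha$-H\"older continuous}, which means that, for some $\beta,\delta>0$,
\begin{equation}\label{eq:holder}
\norm{\nabla f(u)-\nabla f(v)}\le\beta\norm{u-v}^{\alpha}\qquad\text{whenever }\norm{u-v}\le\delta .
\end{equation}
Our answer involves a second exponent, which concerns only the behavior of $f$ near $\us$.

\begin{definition}\label{def:gamma}
We say that $f$ \emph{admits the remainder exponent} $\gamma\in(0,1]$ if, on an open ball centered at $\us$,
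\begin{equation}\label{eq:split}
f(u)=g(u)+h(u)+\sum_{i=1}^m\phi_i(F_i(u)),
\end{equation}
where $m\ge0$ and the following conditions hold.
\begin{enumerate}
\item $g$ is convex and $\nabla g$ is $\gamma$-H\"older continuous.
\item The function $h$ and the $\R^{n_i}$-valued maps $F_i$ have Lipschitz continuous derivatives.
\item Each $\phi_i:\R^{n_i}\to\R$ is continuously differentiable, and there is $\sigma\in(0,1]$ such that, with $z_i^\ast=F_i(\us)$,
\begin{equation}\label{eq:angle}
\ip{\nabla\phi_i(z)-\nabla\phi_i(z_i^\ast)}{z-z_i^\ast}\ge\sigma\norm{\nabla\phi_i(z)-\nabla\phi_i(z_i^\ast)}\,\norm{z-z_i^\ast}\qquad\text{for all }z .
\end{equation}
\end{enumerate}
\end{definition}

Every convex $f$ satisfying \eqref{eq:holder} admits $\gamma=\alpha$, since we may take $g=f$. Thus Definition~\ref{def:gamma} grades the class of functions without excluding any of them. No rank or transversality condition is imposed on the maps $F_i$. Condition \eqref{eq:angle} is a one-point version of the monotonicity condition studied by Kovalev \cite{Kovalev}.

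For $\alpha=1$, method \eqref{eq:gd} with a suitable stepsize converges linearly \cite{NesterovBook}. For $\alpha<1$ it can stagnate, so the stepsize has to depend on $\varepsilon$. Chen, Kelley, and Wang \cite[Theorem~3]{CKW25} prove the complexity bound $O(\log(\varepsilon^{-1})\varepsilon^{-2(1-\alpha)})$ for initial points with $\norm{u_0-\us}\le\delta$. In \cite{CKW26}, the same authors use the inexact oracles of Devolder et al.\ \cite{DGN} to obtain
\begin{equation}\label{eq:known}
O\big(\log(\varepsilon^{-1})\,\varepsilon^{-2(1-\alpha)/(1+\alpha)}\big).
\end{equation}
That result covers constrained problems whose objective is a sum of terms, with $\alpha$ the smallest of their H\"older exponents. It is the best fixed-stepsize bound we know, and we are not aware of a matching lower bound. Accelerated methods, such as the universal method of Nesterov \cite{NesterovUniversal} with restarts, replace the denominator $1+\alpha$ by $1+3\alpha$; see \cite{CKW26,Grimmer}. A separate line of work \cite{AP,JH} treats varying stepsizes when $\alpha=1$.

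Our main result is that method \eqref{eq:gd}, with a suitable fixed stepsize and any initial point, has complexity
\begin{equation}\label{eq:new}
O\big(\log(\varepsilon^{-1})\,\varepsilon^{-2(1-\alpha)/(1+\gamma)}\big)
\end{equation}
(Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This improves \eqref{eq:known} by a power of $\varepsilon$ whenever $\gamma>\alpha$. For $\gamma=1$ it halves the exponent of \cite{CKW25}, and for $\gamma>3\alpha$ it is smaller even than the general bound for accelerated methods. We then show that \eqref{eq:new} is sharp for every pair $(\alpha,\gamma)$, by means of a function of two variables that depends on neither $\varepsilon$ nor $\tau$ (Theorem~\ref{thm:lower}). In particular, \eqref{eq:known} is optimal under \eqref{eq:holder} alone, so any gain in order must use further information such as $\gamma$. Under \eqref{eq:holder} alone, we also determine the leading constant of the worst-case complexity within a factor of $4.4$ (Theorem~\ref{thm:minimax}).

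The following example shows that many objectives admit the best value $\gamma=1$.

\begin{example}\label{ex:one}
Let
\[
f(u)=h(u)+\sum_{i=1}^{l}\phi_i(F_i(u))+\sum_{i=l+1}^{m}\norm{F_i(u)}^{p_i},
\]
where $h$ and the $F_i$ have locally Lipschitz derivatives, the $\phi_i:\R\to\R$ are convex and differentiable, and $p_i>1$. Each $\phi_i'$ is nondecreasing, so \eqref{eq:angle} holds with $\sigma=1$. If $i>l$ and $F_i(\us)=0$, then \eqref{eq:angle} again holds with $\sigma=1$, because the gradient of $\norm{z}^{p_i}$ is a positive multiple of $z$. If $i>l$ and $F_i(\us)\ne0$, then the term has a Lipschitz gradient near $\us$ and can be added to $h$. Hence $f$ admits $\gamma=1$ with $g=0$, and \eqref{eq:new} becomes $O(\log(\varepsilon^{-1})\varepsilon^{\alpha-1})$. This form includes regularized $\ell_p$ regression, discretized $p$-Laplace energies, penalties $\sum_i\max\{F_i(u),0\}^{1+\alpha}$, and all the examples in \cite{CKW25}.
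\end{example}

\section{A General Complexity Result}

This section gives an error bound that does not use the decomposition \eqref{eq:split}. Its order is that of \eqref{eq:known}. We need it to bring the iterates near $\us$, and its explicit constant will turn out to be nearly optimal.

\begin{assumption}\label{asp}
The function $f$ is continuously differentiable and $\mu$-strongly convex, and \eqref{eq:holder} holds with $\alpha\in(0,1)$.
\end{assumption}

From now on we write $e_k=u_k-\us$ and
\[
q=\frac{1+\alpha}{\alpha}>2,\qquad \omega=\frac{1-\alpha}{1+\alpha}=1-\frac2q,\qquad L=\beta\delta^{\alpha-1}.
\]
Applying \eqref{eq:holder} and strong convexity to two points at distance $\delta$ shows that $L\ge\mu$. The first lemma is a local form of the standard cocoercivity inequality for H\"older gradients; see, e.g., \cite{YZ}.

\begin{lemma}\label{le:coco}
Let Assumption~\ref{asp} hold. If $\nu\in\{0,\mu\}$, $e\in\R^n$, and $p=\nabla f(\us+e)-\nu e$, then
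\[
\ip{p}{e}\ge\min\Big\{\frac2q\beta^{-1/\alpha}\norm{p}^q,\ \frac{\norm{p}^2}{qL}\Big\}.
\]
\end{lemma}

\begin{proof}
A segment of length $t\ge\delta$ can be cut into at most $2t/\delta$ pieces of length at most $\delta$. Hence the gradients at its endpoints differ by at most $2Lt$. Integration gives
\[
f(u+d)-f(u)-\ip{\nabla f(u)}{d}\le\Phi(\norm{d}),\qquad
\Phi(t)=\begin{cases}\beta t^{1+\alpha}/(1+\alpha),&t\le\delta,\\ Lt^2,&t>\delta.\end{cases}
\]
The function $H(d)=f(\us+d)-f(\us)-\frac\nu2\norm{d}^2$ satisfies the same inequality. It is convex and nonnegative, with $H(0)=0$, $\nabla H(0)=0$, and $\nabla H(e)=p$. Therefore, for every $d$,
\[
0\le H(e-d)\le H(e)-\ip{p}{d}+\Phi(\norm{d}),\qquad
H(e)+\ip{p}{d-e}\le H(d)\le\Phi(\norm{d}).
\]
Put $s=\norm{p}$. Adding these inequalities and taking $d$ in the direction of $p$, we get
\[
\ip{p}{e}\ge2(st-\Phi(t))\qquad\text{for all }t\ge0.
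\]
If $s\le L\delta$, the choice $t=(s/\beta)^{1/\alpha}\le\delta$ gives the lower bound $\frac2q\beta^{-1/\alpha}s^q$. If $L\delta<s\le2L\delta$, the choice $t=\delta$ gives at least $2\delta s/q\ge s^2/(qL)$. If $s>2L\delta$, the choice $t=s/(2L)$ gives $s^2/(2L)\ge s^2/(qL)$.
\end{proof}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{asp} hold and let $0<\tau\le1/(\mu+qL)$. Then, for every $u_0\in\R^n$ and $k\ge0$,
\[
\norm{e_k}^2\le(1-\mu\tau)^{2k}\norm{e_0}^2+\rho(\tau)^2,\qquad
\rho(\tau)^2=\frac{\omega}{\mu}\,\beta^{2/(1-\alpha)}\Big(\frac{\tau}{2(1-\mu\tau)}\Big)^{1/\omega}.
\]
\end{theorem}

\begin{proof}
Let $p=\nabla f(u_k)-\mu e_k$ and $\hat\tau=\tau/(1-\mu\tau)$, so that $e_{k+1}=(1-\mu\tau)(e_k-\hat\tau p)$. Since $\hat\tau\le1/(qL)$, Lemma~\ref{le:coco} yields
\[
\hat\tau\norm{p}^2-2\ip{p}{e_k}\le\max_{s\ge0}\Big\{\hat\tau s^2-\frac4q\beta^{-1/\alpha}s^q\Big\}=2\mu\rho(\tau)^2 .
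\]
Indeed, the maximum is attained where $s^{q-2}=\hat\tau\beta^{1/\alpha}/2$, and it equals $\omega\hat\tau s^2$ there. Consequently,
\[
\norm{e_{k+1}}^2\le(1-\mu\tau)^2\norm{e_k}^2+2\mu\tau(1-\mu\tau)\rho(\tau)^2 .
\]
As $2\mu\tau(1-\mu\tau)\le1-(1-\mu\tau)^2$, the assertion follows by induction.
\end{proof}

To state the resulting iteration count, we set
\begin{equation}\label{eq:N}
N(\varepsilon)=\frac{\omega^\omega}{2}\Big(\frac\beta\mu\Big)^{2/(1+\alpha)}\varepsilon^{-2\omega}.
\end{equation}

\begin{corollary}\label{cor:general}
Let Assumption~\ref{asp} hold, let $\lambda\in(0,1)$, and suppose that $N(\varepsilon)\ge qL/\mu$. With the stepsize $\tau=\lambda/(\mu(N(\varepsilon)+\lambda))$, we have $\norm{e_k}\le\varepsilon$ for all
\[
k\ge\Big(1+\frac{N(\varepsilon)}{\lambda}\Big)\log\frac{\norm{e_0}}{\sqrt{1-\lambda}\,\varepsilon}.
\]
\end{corollary}

\begin{proof}
Here $\tau/(1-\mu\tau)=\lambda/(\mu N(\varepsilon))\le1/(qL)$. Thus Theorem~\ref{thm:general} applies with $\rho(\tau)^2=\lambda^{1/\omega}\varepsilon^2\le\lambda\varepsilon^2$. For the stated $k$, we have $\exp(-2\mu\tau k)\norm{e_0}^2\le(1-\lambda)\varepsilon^2$.
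\end{proof}

\section{A Lyapunov Function}

Let $B_i$ be the Jacobian of $F_i$ at $\us$. The term $\phi_i\circ F_i$ can make the iterates oscillate across $\us+\ker B_i$ with an amplitude $r$ of order $\tau^{1/(1-\alpha)}$. The proof of Theorem~\ref{thm:general} pays for this oscillation at every step, and arrives at an error of order $r^{(1+\alpha)/2}$. In this section we construct a substitute for the squared distance that ignores such oscillations.

The construction selects one intersection of the kernels, using a hierarchy of scales. Related inductions on dimension appear in boundedness theorems for the perceptron and for successive projections \cite{BL,ADW}. The idea of following the projection of an iterate onto a nearby stratum is used for subgradient methods by Davis et al.\ \cite{DDJ} and by Chzhen and Schechtman \cite{CS}. Here the selection is encoded in one convex function, so a change of subspace costs nothing.

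\begin{lemma}\label{le:V}
Let $B_1,\dots,B_m$ be matrices with $n$ columns and let $\Lambda\ge1$. There is $C_0>0$ such that, for every $r>0$, some function $V:\R^n\to\R$ has the following properties.
\begin{enumerate}
\item $\norm{z}^2\le V(z)\le\norm{z}^2+C_0^2r^2$ for all $z$.
\item For every $z$ there is $v$ with $\norm{v}\le\norm{z}$ and $\norm{z-v}\le C_0r$ such that
\begin{equation}\label{eq:subgrad}
V(z)\le V(e)+2\ip{v}{z-e}\qquad\text{for all }e\in\R^n,
\end{equation}
and, for each $i$,
\begin{equation}\label{eq:gap}
B_iv=0\qquad\text{or}\qquad\norm{B_iv}\ge\Lambda(r+\norm{z-v}).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the finite family consisting of $\R^n$ and all intersections of the subspaces $\ker B_i$. For $E\in\mathcal E$, the matrix $B_i$ is injective on the orthogonal complement of $E\cap\ker B_i$ in $E$. Hence there is $\kappa\ge1$ such that
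\begin{equation}\label{eq:kappa}
\dist(v,E\cap\ker B_i)\le\kappa\norm{B_iv}\qquad\text{for all }E\in\mathcal E,\ v\in E,\ 1\le i\le m.
\end{equation}
Define an increasing sequence by $a_0=0$ and $a_{j+1}^2=a_j^2+\kappa^2\Lambda^2(1+a_j)^2$, and put $C_0=a_n$. Writing $\Pi_E$ for the orthogonal projection onto $E$, we set
\[
V(z)=\max_{E\in\mathcal E}\big\{\norm{\Pi_Ez}^2+a_{\codim E}^2\,r^2\big\}.
\]
The first property is immediate.

Given $z$, let $E$ attain the maximum, and put $j=\codim E$ and $v=\Pi_Ez$. Then $\norm{v}\le\norm{z}$. Comparison with the subspace $\R^n$ gives
\[
\norm{z-v}^2=\norm{z}^2-\norm{v}^2\le a_j^2r^2\le C_0^2r^2 .
\]
Since $\norm{\Pi_E\,\cdot}^2$ is convex with gradient $2v$ at $z$, we have
\[
V(e)\ge\norm{\Pi_Ee}^2+a_j^2r^2\ge V(z)+2\ip{v}{e-z},
\]
which is \eqref{eq:subgrad}. Finally, suppose that $B_iv\ne0$. Then $E'=E\cap\ker B_i$ belongs to $\mathcal E$ and has codimension at least $j+1$. Moreover, $\Pi_{E'}z=\Pi_{E'}v$. Comparison with $E'$ gives
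\[
\dist(v,E')^2=\norm{v}^2-\norm{\Pi_{E'}z}^2\ge(a_{j+1}^2-a_j^2)r^2 .
\]
By \eqref{eq:kappa}, $\norm{B_iv}\ge\Lambda(1+a_j)r\ge\Lambda(r+\norm{z-v})$.
\end{proof}

The next lemma explains the purpose of \eqref{eq:gap}. In the direction $v$, each composite term either makes no contribution or has a favorable sign, up to a Lipschitz error.

\begin{lemma}\label{le:aim}
Let Assumption~\ref{asp} hold, and let $f$ admit the remainder exponent $\gamma$. There are $\Lambda\ge1$, $C_1>0$, and $\eta\in(0,1]$ with the following property. If $\norm{v},\norm{w}\le\eta$ and, for each $i$,
\begin{equation}\label{eq:gap2}
B_iv=0\qquad\text{or}\qquad\norm{B_iv}\ge\Lambda\max\{\norm{w},\norm{v}^2\},
\end{equation}
then
\[
\ip{\nabla f(\us+v+w)}{v}\ge\frac\mu2\norm{v}^2-C_1\norm{w}^{1+\gamma}.
\]
\end{lemma}

\begin{proof}
Choose $\eta\le1$ such that the closed ball of radius $2\eta$ about $\us$ lies in the ball of Definition~\ref{def:gamma}. For $\norm{d}\le2\eta$, put
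\[
D(d)=g(\us+d)-g(\us)-\ip{\nabla g(\us)}{d},\qquad
\psi_i(d)=\nabla\phi_i(F_i(\us+d))-\nabla\phi_i(z_i^\ast).
\]
Since $\nabla f(\us)=0$, we have
\begin{equation}\label{eq:three}
\nabla f(\us+d)=\nabla D(d)+\sum_{i=1}^mB_i^\top\psi_i(d)+\xi(d),
\end{equation}
where
\[
\xi(d)=\nabla h(\us+d)-\nabla h(\us)+\sum_{i=1}^m\big(F_i'(\us+d)-B_i\big)^\top\nabla\phi_i(F_i(\us+d)).
\]
The vectors $\nabla\phi_i(F_i(\us+d))$ are bounded for $\norm{d}\le2\eta$. By Definition~\ref{def:gamma}, there is therefore $M\ge1$ such that
\begin{gather*}
\norm{\xi(d)}\le M\norm{d},\qquad 0\le D(d)\le M\norm{d}^{1+\gamma},\\
\norm{F_i(\us+v'+w')-z_i^\ast-B_iv'}\le M(\norm{w'}+\norm{v'}^2)
\end{gather*}
whenever $\norm{d}\le2\eta$ and $\norm{v'},\norm{w'}\le\eta$. We set
\[
t=\frac{\mu}{4(\mu+M)},\qquad\Lambda=\frac{4M}{\sigma t},\qquad d=w+tv .
\]
Strong convexity, applied to the points $\us+v+w$ and $\us+d$, gives
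\begin{equation}\label{eq:shift}
\ip{\nabla f(\us+v+w)}{v}\ge(1-t)\mu\norm{v}^2+\ip{\nabla f(\us+d)}{v}.
\end{equation}

We estimate the last term using \eqref{eq:three}. Convexity of $D$ gives
\[
t\ip{\nabla D(d)}{v}\ge D(d)-D(w)\ge-M\norm{w}^{1+\gamma}.
\]
Next we show that $\ip{\psi_i(d)}{B_iv}\ge0$. This is clear if $B_iv=0$. Otherwise, write $y=F_i(\us+d)-z_i^\ast=tB_iv+\zeta$. By \eqref{eq:gap2},
\[
\norm{\zeta}\le M(\norm{w}+\norm{v}^2)\le\frac{\sigma t}{2}\norm{B_iv}.
\]
Hence $\norm{y}\ge\frac t2\norm{B_iv}$ and $\norm{\zeta}\le\sigma\norm{y}$. Condition \eqref{eq:angle} now gives
\[
t\ip{\psi_i(d)}{B_iv}=\ip{\psi_i(d)}{y-\zeta}\ge\norm{\psi_i(d)}\,(\sigma\norm{y}-\norm{\zeta})\ge0 .
\]
Finally,
\[
\ip{\xi(d)}{v}\ge-Mt\norm{v}^2-M\norm{w}\norm{v}\ge-\Big(Mt+\frac\mu4\Big)\norm{v}^2-\frac{M^2}{\mu}\norm{w}^2 .
\]
We insert these three estimates into \eqref{eq:shift}. Since $t(\mu+M)=\mu/4$ and $\norm{w}\le1$, the assertion holds with $C_1=M/t+M^2/\mu$.
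\end{proof}

\section{An Improved Complexity Result}

We now combine the two preceding sections. Throughout the rest of the paper,
\[
\theta=\frac{1+\gamma}{2(1-\alpha)}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} hold, and let $f$ admit the remainder exponent $\gamma\in[\alpha,1]$. There are $\bar\tau,C_f>0$ such that, for all $\tau\in(0,\bar\tau]$, $u_0\in\R^n$, and $k\ge0$, the iterates of method \eqref{eq:gd} satisfy
\begin{equation}\label{eq:main}
\norm{u_k-\us}\le2\exp(-\mu\tau k/4)\,\norm{u_0-\us}+C_f\,\tau^{\theta}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\Lambda,C_1,\eta$ from Lemma~\ref{le:aim}, and then $C_0$ from Lemma~\ref{le:V}. Let $V$ be the function of Lemma~\ref{le:V} for
\begin{equation}\label{eq:r}
r=\big(q(C_0+1)\big)^{\alpha/(1-\alpha)}(\beta\tau)^{1/(1-\alpha)}.
\end{equation}
Since $\rho(\tau)^2=O(r^{1+\alpha})$ as $\tau\to0$, we can choose $\bar\tau$ so that every $\tau\le\bar\tau$ satisfies
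\begin{equation}\label{eq:small}
2(C_0+1)qL\tau\le1,\qquad\rho(\tau)^2\le r/2,\qquad\max\{\sqrt r,(C_0+1)r\}\le\eta .
\end{equation}
In particular, $\mu\tau\le1/4$ and Theorem~\ref{thm:general} applies.

Let $k_0\ge0$ be the first index with $(1-\mu\tau)^{2k_0}\norm{e_0}^2\le r/2$. By Theorem~\ref{thm:general},
\begin{equation}\label{eq:local}
\norm{e_k}^2\le r\qquad\text{for all }k\ge k_0 .
\end{equation}
For $1\le k\le k_0$, we have $\rho(\tau)^2\le r/2<(1-\mu\tau)^{2k-2}\norm{e_0}^2\le2(1-\mu\tau)^{2k}\norm{e_0}^2$. Hence
\begin{equation}\label{eq:early}
\norm{e_k}^2\le3(1-\mu\tau)^{2k}\norm{e_0}^2\qquad\text{for }0\le k\le k_0,
\end{equation}
which implies \eqref{eq:main} for these indices.

Now fix $k\ge k_0$. Let $v$ be the vector given by Lemma~\ref{le:V} for $z=e_{k+1}$, and put $w=e_k-v$ and $s=\norm{\nabla f(u_k)}$. Then
\begin{equation}\label{eq:step}
V(e_{k+1})\le V(e_k)-2\tau\ip{\nabla f(u_k)}{v},\qquad
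\norm{w}\le\tau s+\norm{e_{k+1}-v}\le\tau s+C_0r .
\end{equation}
We claim that, with $C_2=(C_1+\mu/2)(C_0+1)^2$,
\begin{equation}\label{eq:claim}
\ip{\nabla f(u_k)}{v}\ge\frac\mu4\norm{e_k}^2-C_2r^{1+\gamma}.
\end{equation}

Suppose first that $\tau s\le r$. Then $\norm{w}\le r+\norm{e_{k+1}-v}$, and $\norm{v}^2\le\norm{e_{k+1}}^2\le r$ by \eqref{eq:local}. Thus \eqref{eq:gap} implies \eqref{eq:gap2}, and \eqref{eq:small} gives $\norm{v},\norm{w}\le\eta$. Lemma~\ref{le:aim} and the inequality $\norm{v}^2\ge\frac12\norm{e_k}^2-\norm{w}^2$ yield
\[
\ip{\nabla f(u_k)}{v}\ge\frac\mu4\norm{e_k}^2-\Big(C_1+\frac\mu2\Big)\norm{w}^{1+\gamma}.
\]
Since $\norm{w}\le(C_0+1)r$, the claim follows in this case.

Suppose next that $\tau s>r$. By \eqref{eq:r}, we have $s^{q-2}>q(C_0+1)\beta^{1/\alpha}\tau$. Together with the first condition in \eqref{eq:small}, Lemma~\ref{le:coco} with $\nu=0$ then gives
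\[
\ip{\nabla f(u_k)}{e_k}\ge2(C_0+1)\tau s^2\ge2s\norm{w}.
\]
Therefore $\ip{\nabla f(u_k)}{v}\ge\frac12\ip{\nabla f(u_k)}{e_k}\ge\frac\mu2\norm{e_k}^2$, and \eqref{eq:claim} holds again.

To conclude, put $W_k=V(e_k)-C_0^2r^2-4C_2r^{1+\gamma}/\mu$. From \eqref{eq:step}, \eqref{eq:claim}, and $\norm{e_k}^2\ge V(e_k)-C_0^2r^2$, we obtain
\[
W_{k+1}\le(1-\mu\tau/2)W_k\quad\text{for }k\ge k_0,\qquad W_{k_0}\le\norm{e_{k_0}}^2 .
\]
Using \eqref{eq:early} and $r\le1$, we find that, for all $k\ge k_0$,
\[
\norm{e_k}^2\le V(e_k)\le3(1-\mu\tau/2)^k\norm{e_0}^2+(C_0^2+4C_2/\mu)\,r^{1+\gamma}.
\]
Taking square roots and substituting \eqref{eq:r} proves \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<\varepsilon\le2C_f\bar\tau^\theta$ and $\tau=(\varepsilon/(2C_f))^{1/\theta}$. Then, from any initial point, $\norm{u_k-\us}\le\varepsilon$ for all
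\[
k\ge\frac4\mu\Big(\frac{2C_f}{\varepsilon}\Big)^{2(1-\alpha)/(1+\gamma)}\log\frac{4\norm{u_0-\us}}{\varepsilon}.
\]
\end{corollary}

\begin{proof}
Each term on the right of \eqref{eq:main} is at most $\varepsilon/2$.
\end{proof}

The constants $\bar\tau$ and $C_f$ depend on the decomposition \eqref{eq:split}, and our estimate of $C_f$ can be exponential in $n$. Section~\ref{sec:model} gives explicit constants for separable terms. Alternatively, occasional halving of the stepsize removes the need to know $\bar\tau$, $C_f$, or $\gamma$, and it also removes the logarithm.

\begin{corollary}\label{cor:halving}
Under the hypotheses of Theorem~\ref{thm:main}, fix any $\tau_0>0$ and $u_0\in\R^n$. In stage $j=0,1,\dots$, perform $\lceil12/((1-\alpha)\mu\tau_j)\rceil$ steps of \eqref{eq:gd} with the stepsize $\tau_j=2^{-j}\tau_0$. Then $\norm{u_k-\us}=O(k^{-\theta})$, where $k$ counts all steps.
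\end{corollary}

\begin{proof}
Let $R_j$ be the error at the start of stage $j$. Since $3/(1-\alpha)\ge\theta+2$, inequality \eqref{eq:main} gives $R_{j+1}\le2^{-\theta-1}R_j+C_f\tau_j^\theta$ as soon as $\tau_j\le\bar\tau$. Equivalently,
\[
R_{j+1}/\tau_{j+1}^\theta\le\tfrac12R_j/\tau_j^\theta+2^\theta C_f .
\]
Thus $R_j=O(\tau_j^\theta)$. By \eqref{eq:main}, every iterate of stage $j$ has error $O(\tau_j^\theta)$, and its index is $O(1/\tau_j)$.
\end{proof}

\section{Lower Complexity Bounds}

In this section we show that no choice of a fixed stepsize improves the order in Corollary~\ref{cor:main}. As in \cite{CKW25}, the method is considered successful as soon as one iterate is close to $\us$, and the initial point ranges over a ball. Accordingly, for $R>0$ we define
\[
K(f,R,\tau,\varepsilon)=\sup_{\norm{u_0-\us}\le R}\ \inf\{k\ge0:\norm{u_k-\us}\le\varepsilon\},\qquad\inf\emptyset=\infty .
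\]

Our examples have a direction of slow convergence, which rules out small stepsizes, and cycles of period two, which rule out larger ones. Cycles are used for a similar purpose in the study of the heavy-ball method by Goujaud et al.\ \cite{GTD}. We produce them with smoothed support functions, in the spirit of \cite{NesterovSmooth}. Points of the plane are written $u=(x,y)$.

\begin{lemma}\label{le:G}
Let $\ell\ge2$ and $c>0$. Let $S\subset(-\infty,0]\times\R$ be a closed convex set that contains $0$ and is symmetric about the first axis. Then
\[
G(u)=\max_{p\in S}\Big\{\ip{p}{u}-\frac c\ell\norm{p}^\ell\Big\}
\]
is convex, differentiable, and even in $y$. For $p\in S$, we have $\nabla G(u)=p$ if and only if
\begin{equation}\label{eq:normal}
\ip{u-c\norm{p}^{\ell-2}p}{p'-p}\le0\qquad\text{for all }p'\in S .
\end{equation}
Moreover, $\nabla G$ takes values in $S$, $\nabla G(x,0)=0$ for $x\ge0$, and
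\[
\norm{\nabla G(u)-\nabla G(u')}\le\big(2^{\ell-2}\norm{u-u'}/c\big)^{1/(\ell-1)}\qquad\text{for all }u,u'.
\]
\end{lemma}

\begin{proof}
The function $G$ is the conjugate of a closed, strictly convex, superlinear function. It is therefore finite, convex, and differentiable, and its gradient is the unique maximizer. Evenness follows from the symmetry of $S$. Inequality \eqref{eq:normal} is the optimality condition, and it holds for $p=0$ when $u=(x,0)$ with $x\ge0$.

Let $p=\nabla G(u)$ and $p'=\nabla G(u')$ be distinct, and put $a=\norm{p}$, $b=\norm{p'}$, and $d=\norm{p-p'}$. Adding the two optimality conditions gives $cJ\le d\norm{u-u'}$, where
\[
J=\ip{a^{\ell-2}p-b^{\ell-2}p'}{p-p'}=\tfrac12(a^{\ell-2}+b^{\ell-2})d^2+\tfrac12(a^{\ell-2}-b^{\ell-2})(a^2-b^2).
\]
For fixed $a$ and $b$, the ratio $J/d^\ell$ is nonincreasing in $d$. At the largest possible value $d=a+b$, it equals $(a^{\ell-1}+b^{\ell-1})/(a+b)^{\ell-1}\ge2^{2-\ell}$. Hence $c\,2^{2-\ell}d^{\ell-1}\le\norm{u-u'}$.
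\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\alpha<1$, $\alpha\le\gamma\le1$, and $R>0$. There are a function $f:\R^2\to\R$, which satisfies Assumption~\ref{asp} and admits the remainder exponent $\gamma$, and constants $c_0,\varepsilon_0>0$ such that
\[
K(f,R,\tau,\varepsilon)\ge c_0\log(\varepsilon^{-1})\,\varepsilon^{-2(1-\alpha)/(1+\gamma)}\qquad\text{for all }\tau>0\text{ and }0<\varepsilon\le\varepsilon_0 .
\]
\end{theorem}

\begin{proof}
Replacing $f(u)$ by $\lambda^2f(u/\lambda)$ with $\lambda>0$ scales all trajectories by $\lambda$ and preserves the hypotheses. It is thus enough to treat one value of $R$.

Let $G$ be the function of Lemma~\ref{le:G} with $\ell=1+1/\gamma$, $c=1$, and $S=\{(a,b):a+|b|^{\ell/2}\le0\}$. Its gradient is $\gamma$-H\"older continuous. Define
\[
f(x,y)=G(x,y)+\frac32x^2+\frac12y^2+\frac{|y|^{1+\alpha}}{1+\alpha}.
\]
This function satisfies Assumption~\ref{asp} with $\mu=\delta=1$ and some $\beta$, and $\us=0$. It has the form \eqref{eq:split} with $g=G$ and $F_1(x,y)=y$.

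We first construct the cycles. For $b\in(0,1]$, let $p=(-b^{\ell/2},b)$, $\chi=\norm{p}^{\ell-2}$, and
\[
X=\frac13b^{\ell/2},\qquad Y=\chi b+\frac\ell2\Big(\frac13+\chi\Big)b^{\ell-1}.
\]
Since $b\le\norm{p}\le\sqrt2\,b$, there is $C\ge1$, depending only on $\ell$, such that $b^{\ell-1}\le Y\le Cb^{\ell-1}$. We take $R=C+1$, so that $\norm{(X,Y)}\le R$. The vector
\[
(X,Y)-\chi p=\Big(\frac13+\chi\Big)b^{\ell/2}\Big(1,\frac\ell2b^{\ell/2-1}\Big)
\]
is an outward normal to $S$ at $p$. By \eqref{eq:normal}, $\nabla G(X,Y)=p$, and hence
\[
\nabla f(X,\pm Y)=\big(0,\pm(Y+b+Y^\alpha)\big).
\]
It follows that \eqref{eq:gd} alternates between $(X,Y)$ and $(X,-Y)$ when $\tau$ equals
\[
T(b)=\frac{2Y}{Y+b+Y^\alpha}.
\]
The function $T$ is continuous, and $T(b)\le2Y^{1-\alpha}\to0$ as $b\to0$. Also $T(1)\ge2/3$, because $Y\ge1$ at $b=1$. Thus every $\tau\in(0,2/3)$ equals $T(b)$ for some $b\in(0,1]$. For this $b$ we have $Y\ge(\tau/2)^{1/(1-\alpha)}$. Since $\ell/(\ell-1)=1+\gamma$,
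\[
X\ge\frac13(Y/C)^{(1+\gamma)/2}\ge c_1\tau^\theta,
\]
where $c_1>0$ depends only on $\alpha$ and $\gamma$.

Now let $\varepsilon<1$ be so small that $\tau_\varepsilon=(\varepsilon/c_1)^{1/\theta}\le1/6$. We distinguish three ranges of $\tau$.
\begin{enumerate}
\item If $\tau\ge2/3$, start at $(R,0)$. The iterates stay on the first axis, where $x\,\partial_xf(x,0)\ge3x^2$. Hence $|x_{k+1}|\ge|x_k|$ for all $k$, and $K=\infty$.
\item If $\tau_\varepsilon\le\tau<2/3$, start on the cycle. Then $\norm{u_k}>X\ge\varepsilon$ for all $k$, and $K=\infty$.
\item If $\tau<\tau_\varepsilon$, start at $(R,0)$. Since $\nabla G$ vanishes on the positive first axis, $x_k=(1-3\tau)^kR\ge\exp(-6\tau k)R$. Hence $K\ge\log(R/\varepsilon)/(6\tau_\varepsilon)$.
\end{enumerate}
The asserted bound holds in all three cases.
\end{proof}

The case $\gamma=\alpha$ settles the order of the complexity under Assumption~\ref{asp} alone. By letting the function depend on $\varepsilon$, we can also show that the constant in \eqref{eq:N} is nearly optimal. We exclude only the degenerate case $\mu=L$.

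\begin{theorem}\label{thm:minimax}
Fix $n\ge2$, $R>0$, $\alpha\in(0,1)$, and $\mu,\beta,\delta>0$ with $\mu<L$. Let $K^\ast(\varepsilon)=\inf_{\tau>0}\sup_fK(f,R,\tau,\varepsilon)$, where $f$ ranges over the functions on $\R^n$ that satisfy Assumption~\ref{asp} with these parameters. Then
\[
\frac1\Gamma\le\liminf_{\varepsilon\to0}\frac{K^\ast(\varepsilon)}{N(\varepsilon)\log(\varepsilon^{-1})}\le\limsup_{\varepsilon\to0}\frac{K^\ast(\varepsilon)}{N(\varepsilon)\log(\varepsilon^{-1})}\le1,
\]
where $\Gamma=4^\omega(1-\omega)^{\omega-1}$. We have $\Gamma<4.4$ for all $\alpha$, and $\Gamma\to1$ as $\alpha\to1$.
\end{theorem}

\begin{proof}
The upper bound follows from Corollary~\ref{cor:general} by letting $\varepsilon\to0$ and then $\lambda\to1$. With $t=1-\omega$, we have $\Gamma=4(4t)^{-t}\le4\exp(1/(4\mathrm e))<4.4$, and $\Gamma\to1$ as $t\to1$.

For the lower bound we take $n=2$; in higher dimensions, let $G$ below depend on the first two coordinates only. Fix $\beta'\in(0,\beta)$ and set
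\[
c=2^{q-2}(\beta')^{-1/\alpha},\qquad b=\Big(\frac{2\mu\varepsilon^2}{q\omega c}\Big)^{1/q},\qquad p_\pm=(-\mu\varepsilon,\pm b).
\]
Let $S$ be the triangle with vertices $0,p_+,p_-$, let $G$ be given by Lemma~\ref{le:G} with $\ell=q$, and put $f=\frac\mu2\norm{\cdot}^2+G$. Then $\us=0$. If $t=\norm{u-u'}\le\delta$, then
\[
\norm{\nabla f(u)-\nabla f(u')}\le\mu t+\min\{\beta't^\alpha,\diam S\}.
\]
Define $t_0$ by $\mu t_0^{1-\alpha}=\beta-\beta'$. For $t\le t_0$, the right side is at most $\beta t^\alpha$. For $t_0<t\le\delta$, we have $\beta t^\alpha-\mu t\ge(L-\mu)t_0$, which exceeds $\diam S$ when $\varepsilon$ is small. Thus $f$ satisfies Assumption~\ref{asp} for all small $\varepsilon$.

Put $\tau_\varepsilon=2(\mu\varepsilon^2+c\norm{p_+}^q)/b^2$. Since $\varepsilon=o(b)$ and $\omega+2/q=1$, we have, as $\varepsilon\to0$,
\begin{equation}\label{eq:threshold}
\tau_\varepsilon\sim\frac{2\mu\varepsilon^2}{\omega b^2}=2\Big(\frac{\mu\varepsilon^2}{\omega}\Big)^{\omega}\Big(\frac{qc}{2}\Big)^{1-\omega}=\frac{\Gamma\,(\beta/\beta')^{2/(1+\alpha)}}{\mu N(\varepsilon)} .
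\end{equation}

If $\tau\ge2/L$, then $K=\infty$ for the admissible function $\frac L2\norm{\cdot}^2$.

If $\tau_\varepsilon\le\tau<2/L$, let $y=\tau b/(2-\mu\tau)$ and $u=(\varepsilon,y)$. Then $y\ge\tau_\varepsilon b/2$, so
\[
\ip{u}{p_+}=by-\mu\varepsilon^2\ge c\norm{p_+}^q,\qquad\text{and hence}\qquad y\ge c\norm{p_+}^{q-2}b .
\]
These two inequalities are \eqref{eq:normal} for $p=p_+$ with $p'=0$ and $p'=p_-$, respectively. Therefore $\nabla G(u)=p_+$ and $\tau\nabla f(\varepsilon,\pm y)=(0,\pm2y)$. The points $(\varepsilon,\pm y)$ thus form a cycle and have norm greater than $\varepsilon$. They lie in the ball of radius $R$ for small $\varepsilon$, because $y\le b/(L-\mu)$. Again $K=\infty$.

If $\tau<\tau_\varepsilon$, the initial point $(R,0)$ gives $u_k=(1-\mu\tau)^ku_0$. Altogether,
\[
K^\ast(\varepsilon)\ge\frac{\log(R/\varepsilon)}{-\log(1-\mu\tau_\varepsilon)}
\]
for small $\varepsilon$. We conclude by using \eqref{eq:threshold} and letting $\beta'\to\beta$.
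\end{proof}

\section{A Model Problem}\label{sec:model}

The experiments in \cite{CKW25} concern the objective
\begin{equation}\label{eq:test}
f(u)=\frac12u^\top Au-b^\top u+\frac1{1+\alpha}\sum_{i=1}^n\max\{u^{(i)},0\}^{1+\alpha},
\end{equation}
where $A$ is symmetric positive definite, $b\in\R^n$, and $u^{(i)}$ is the $i$th coordinate of $u$. It is modeled on a discretized elliptic equation with a non-Lipschitz reaction term. For separable terms of this kind, the distance to a box can replace the function $V$, and all constants become explicit.

\begin{theorem}\label{thm:separable}
Let $f(u)=h(u)+\sum_{i=1}^n\phi_i(u^{(i)})$, where $h$ is $\mu$-strongly convex with an $L_h$-Lipschitz gradient and each $\phi_i$ is convex and differentiable. Suppose that the map $u\mapsto(\phi_i'(u^{(i)}))_{i=1}^n$ is $\alpha$-H\"older continuous on $\R^n$ with constant $\beta_0$, where $0<\alpha<1$. If $0<\tau\le1/(2L_h)$, then, for all $u_0$ and $k$,
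\[
\norm{e_k}\le(1-\mu\tau)^k\norm{e_0}+2\Big(1+\frac{L_h}{\mu}\Big)(\beta_0\tau)^{1/(1-\alpha)}.
\]
\end{theorem}

\begin{proof}
Let $\psi_i(t)=\phi_i'((\us)^{(i)}+t)-\phi_i'((\us)^{(i)})$ and $\psi(e)=(\psi_i(e^{(i)}))_{i=1}^n$. Define
\[
I_i=\{t\in\R:|t|\le\tau|\psi_i(t)|\},\qquad r_i=\sup_{t\in I_i}2\tau|\psi_i(t)| .
\]
Each $I_i$ contains $0$. Every $e\in I_1\times\dots\times I_n$ satisfies $\norm{e}\le\tau\norm{\psi(e)}\le\tau\beta_0\norm{e}^\alpha$, and hence $\tau\norm{\psi(e)}\le(\beta_0\tau)^{1/(1-\alpha)}$. Taking the supremum in each coordinate shows that $r=(r_i)_{i=1}^n$ satisfies $\norm{r}\le2(\beta_0\tau)^{1/(1-\alpha)}$.

Let $d(e)$ be the distance from $e$ to the box $Q=\prod_i[-r_i,r_i]$. Since $t\psi_i(t)\ge0$, the quantity $|t-2\tau\psi_i(t)|$ is at most $r_i$ if $t\in I_i$, and at most $|t|$ otherwise. Therefore
\[
d(e-2\tau\psi(e))\le d(e).
\]
Because $2\tau\le1/L_h$, the gradient step $P(e)=e-2\tau(\nabla h(\us+e)-\nabla h(\us))$ is Lipschitz continuous with constant $1-2\mu\tau$. If $w$ is the projection of $e$ onto $Q$, then
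\[
d(P(e))\le\norm{P(e)-P(w)}+\norm{P(w)-w}\le(1-2\mu\tau)d(e)+2\tau L_h\norm{r}.
\]
Now $e_{k+1}$ is the midpoint of $P(e_k)$ and $e_k-2\tau\psi(e_k)$, and $d$ is convex. Thus
\[
d(e_{k+1})\le(1-\mu\tau)d(e_k)+\tau L_h\norm{r}.
\]
Iterating this inequality and using $d(e)\le\norm{e}\le d(e)+\norm{r}$ proves the theorem.
\end{proof}

For \eqref{eq:test}, H\"older's inequality gives $\beta_0=n^{(1-\alpha)/2}$. The limiting error is therefore at most
\[
2\sqrt n\,\Big(1+\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)}\Big)\tau^{1/(1-\alpha)}.
\]
For the square-root nonlinearity $\alpha=1/2$, this is $O(\tau^2)$. Apart from the common factor $\log(\varepsilon^{-1})$, the complexity is then of order $\varepsilon^{-1/2}$, compared with $\varepsilon^{-1}$ in \cite{CKW25} and $\varepsilon^{-2/3}$ in \cite{CKW26}.

\section{Conclusion}

For strongly convex functions with a locally $\alpha$-H\"older continuous gradient and remainder exponent $\gamma$, gradient descent with a fixed stepsize has complexity $O(\log(\varepsilon^{-1})\varepsilon^{-2(1-\alpha)/(1+\gamma)})$, and this order is attained in two dimensions. The two exponents have different roles. The first determines the amplitude $r\asymp\tau^{1/(1-\alpha)}$ at which the iterates can oscillate. The second determines the displacement $r^{(1+\gamma)/2}$ that such an oscillation can cause in other directions. For the objectives of Example~\ref{ex:one}, the displacement is no larger in order than the oscillation, and the complexity is $O(\log(\varepsilon^{-1})\varepsilon^{\alpha-1})$. We have not determined the exact leading constant in Theorem~\ref{thm:minimax}, or the best dependence of $C_f$ on the dimension for nonseparable terms.

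\end{document}
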